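# A Square-Root Law for the Reach of Dynasearch with Insertions, Swaps, and Twists

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynasearch neighborhood for $1||\sum w_jT_j$ that combines independent insertions, swaps, and twists contains $2^{\Theta(n)}$ schedules. We show that $r$ iterations, with worsening moves allowed, reach $2^{\Theta(n\sqrt r)}$ schedules for $1\le r\le\log^2 n$. The proof rests on an encoding theorem that holds at each length scale separately. The same theorem implies Kozma's recent $\Omega(n\log^2 n)$ bound for sorting by reversals of linear cost. It also shows that the worst-case sorting cost is $\Theta(n\log n)$ when a reversal of length $\ell$ costs $\ell^\alpha$, for fixed $0<\alpha<1$.

**Key words:** neighborhood search, single machine scheduling, dynasearch, sorting by reversals

## 1 Introduction

In the problem $1||\sum w_jT_j$, jobs $1,\dots,n$ with processing times $p_j>0$, weights $w_j\ge0$, and due dates $d_j$ are sequenced on one machine. A job that completes at time $C_j$ costs $w_j\max\{C_j-d_j,0\}$, and the total cost is to be minimized.

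The dynasearch heuristic of Congram et al. [7] applies any number of non-overlapping swaps in one iteration, and Grosso et al. [9] add insertions. Ergun and Orlin [8] add twists, which reverse a segment, and search the combined neighborhood in $O(n^2)$ time. Its appeal is that one iteration chooses among $2^{\Theta(n)}$ schedules. We ask whether this advantage compounds: *how many schedules can $r$ iterations reach?*

The obvious upper bound is $2^{O(nr)}$, and some neighborhoods of this size attain it. The pyramidal neighborhood for the traveling salesman problem has diameter $O(\log n)$ [6], which forces growth $2^{\Theta(nr)}$ for $r\le\log n$.

For twists, earlier work concerns mainly the diameter. Pinter and Skiena [14] sort any permutation by reversals of total length $O(n\log^2n)$. Jelínek et al. [10] show that $O(\log^2n)$ rounds of disjoint reversals suffice. Kozma [12] recently proved that total length $\Omega(n\log^2n)$ is necessary, using a potential built from the entropies of intervals. This is the result closest to ours, and it implies that the combined neighborhood has diameter $\Theta(\log^2n)$. The diameter does not determine the growth at smaller radii, where we know of no earlier upper bound better than $2^{O(nr)}$. When a reversal of length $\ell$ costs $\ell^\alpha$ with $0<\alpha<1$, Bender et al. [5] place the worst-case sorting cost between $\Omega(n)$ and $O(n\log n)$. To our knowledge this gap has remained open.

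In this paper we show that $r$ iterations reach
$$2^{\Theta(n\min\{\sqrt r,\ \log n\})}$$
schedules. Without twists, $\sqrt r$ is replaced by $\log 2r$. We then treat moves of bounded length, the number of iterations needed to approach the optimal tardiness, and a class of reversal costs that includes $\ell^\alpha$ for $0<\alpha<2$. The last of these closes the gap in [5].

All our results concern reachability. The lower bounds on iterations hold for every rule for choosing moves. The matching constructions know their target and may pass through worse schedules.

Our main proof is an encoding argument and uses no potential. It borrows three ideas. Recording the contents of blocks while ignoring their internal order comes from Aggarwal and Vitter [2]. Adding up bounds over all block sizes appears in Aggarwal et al. [1]. Locating each operation relative to one that it depends on is as in Moser [13].

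## 2 Neighborhoods

We assume $n\ge4$ and take logarithms to base 2. A schedule is a permutation $\pi$, with job $\pi(i)$ in position $i$, and $\pi^*=(1,\dots,n)$. The *mean displacement* of $\pi$ is $\frac1n\sum_i|\pi(i)-i|$.

A move acts on a *span* of positions $i,\dots,j$ with $i<j$, and its *length* is $j-i+1$. An *insertion* takes the job at either end of the span to the other end. A *swap* exchanges the two end jobs. A *twist* reverses the span.

An *iteration* applies a possibly empty set of moves with disjoint spans. A *round* is an iteration that uses only twists. Let $N^r$ be the set of schedules reachable from $\pi^*$ in $r$ iterations. Its size would be the same from any other start. Every iteration can be undone by an iteration.

Our lower bounds on reach use one observation. If $2\le m\le n$ and we can order each of $\lfloor n/m\rfloor$ disjoint segments of $m$ jobs arbitrarily, then the number of schedules we obtain is
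$$(m!)^{\lfloor n/m\rfloor}\ge m^{n/4}.\tag{1}$$

### 2.1 The Insertion and Swap Neighborhood

We begin with the elementary case, for comparison.

**Theorem 1** *For $r\ge1$, the number of schedules reachable in $r$ iterations that use only insertions and swaps is $2^{\Theta(n\min\{\log 2r,\log n\})}$. The lower bound needs only adjacent swaps.*

**Proof.** Odd-even transposition sort [11] orders $m$ jobs arbitrarily in $m$ iterations of adjacent swaps, and one iteration suffices when $m=2$. The lower bound follows from (1) with $m=\max\{2,\min\{r,n\}\}$.

In one iteration, at most one job crosses the boundary between two given consecutive positions in each direction. Scan the final schedule for $i=1,\dots,n$. At step $i$, call a position less than $i$ *open* if its job is at least $i$. Call a job less than $i$ *open* if its position is at least $i$. There are at most $r$ of each kind.

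Record whether job $i$ is in position $i$, in a later position, or in an open position, and in the last case which one. Record likewise the job in position $i$. These records determine the schedule, so there are at most $\min\{(r+2)^{2n},n!\}$ schedules. ■

### 2.2 The Twist Neighborhood

Twists reach further because of the following known construction [14, 10]. An *aligned interval* of size $2^k$ in a segment is one of the pieces obtained by cutting the segment after every $2^k$ positions. The last piece may be shorter.

**Lemma 1** *A segment of $m\le2^t$ jobs with $s$-bit labels can be sorted by label in $s$ phases of $t$ rounds each. Any prescribed order can be reached in $t$ such phases, where round $k$ of each phase uses at most $2^{t-k}$ twists, each of length at most $2^k$.*

**Proof.** For one-bit labels, round $k$ sorts each aligned interval of size $2^k$. Its halves are already sorted, so it reads $0^a1^b0^c1^e$. Twisting $1^b0^c$, when $b,c>0$, sorts it. For longer labels, sort by the leading bit and then treat the two groups in parallel.

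To reach a prescribed order, label the jobs by their target offsets $0,\dots,m-1$. All groups are then aligned intervals, so round $k$ uses at most one twist in each aligned interval of size $2^k$. ■

We now turn to the main tool of the paper. For a real *scale* $B\ge1$, let
$$\psi_B(\ell)=\ell\,\frac{\log 2\rho}{\rho},\qquad\text{where }\rho=\max\{\ell/B,\ B/\ell\}.\tag{2}$$
The *load at scale $B$* of a sequence of twists with lengths $\ell_1,\ell_2,\dots$ is $\sum_h\psi_B(\ell_h)$. A twist of length about $B$ contributes about its length. Much shorter and much longer twists are heavily discounted. We show that the load at any one scale limits what the sequence can do.

**Blocks.** Fix a starting schedule $\sigma$ and a sequence of twists. Let *link* $g$ be the boundary between positions $g$ and $g+1$. Mark each link independently with probability $1/B$.

A twist of positions $i,\dots,j$ carries its interior links with it. That is, the status of link $g$ passes to link $i+j-1-g$ for $i\le g<j$, and all other links keep their status. This is a fixed permutation of the links. Hence at each point of the sequence the marks are independent, each with probability $1/B$.

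The marks cut the schedule into *blocks*. At any fixed point of the sequence, the expected number of jobs that precede a given position within its block is at most
$$\sum_{h\ge1}(1-1/B)^h=B-1.$$
The same holds for the jobs that follow it. So the block containing a given position has expected size less than $2B$.

Name the initial blocks $1,2,\dots$ from left to right. A *state* consists of an ordering of the names and, for each name $u$, the unordered set $S_u$ of jobs in that block.

Call a twist *visible* if one of its interior links is marked. An invisible twist lies within one block and leaves the state unchanged. A visible twist meets an interval $X$ of at least two blocks. Let $u$ and $v$ be the ends of $X$, and let $X^\circ=X\setminus\{u,v\}$. We let the two end blocks keep their names and places. The twist then changes the state as follows:

- The order of the names in $X^\circ$ is reversed.
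- Blocks $u$ and $v$ trade the subsets $A_u\subseteq S_u$ and $A_v\subseteq S_v$ of their jobs that lie in the span.

We call this operation an *exchange*. It is *applicable* to any state in which the set of names $X$ is an interval with ends $u,v$, in either order, and in which $A_u\subseteq S_u$ and $A_v\subseteq S_v$. If the twist has length $\ell$, then $|X|$, $|A_u|$, and $|A_v|$ all lie between 1 and $\ell$.

**Reordering.** Naming the location of each exchange directly could take $\log n$ bits, which is too many. We therefore change the order of the exchanges. Two exchanges with name sets $X$ and $Y$ *conflict* unless
$$X\cap Y=\emptyset,\qquad X\subseteq Y^\circ,\qquad\text{or}\qquad Y\subseteq X^\circ.$$
An order of the exchanges is *admissible* if every conflicting pair appears in its original relative order.

**Lemma 2** *In every admissible order, each exchange is applicable when its turn comes, and it finds the same sets $S_u,S_v$ at its ends as in the original order. The final state is also the same.*

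**Proof.** An admissible order arises from the original one by repeatedly transposing consecutive exchanges that do not conflict. It suffices to consider one such transposition.

The two exchanges have four distinct ends, so their trades do not affect each other. If $X$ and $Y$ are disjoint, neither do their reversals.

Otherwise, say $X\subseteq Y^\circ$. Reversing $X^\circ$ leaves the places of $Y$ and of its ends unchanged. Reversing $Y^\circ$ takes the interval $X$ to an interval with the same two ends. Thus the exchanges are applicable in both orders. Both orders give the same result, because reflecting $X$ as a whole commutes with reversing its interior. ■

Call an unexecuted exchange *ready* if all originally earlier exchanges that conflict with it have been executed. We execute the exchanges from a first-in first-out queue, adding each when it becomes ready. The earliest unexecuted exchange is always ready, so all are executed, and their order is admissible. This process has two properties.

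(a) *The name set of a ready exchange is an interval of the current ordering, with the correct ends.* Executing that exchange next, and then the remaining ones in their original order, is admissible. So Lemma 2 applies.

(b) *If executing an exchange with name set $X$ makes one with name set $Y$ ready, then $Y$ contains an end of $X$.* At that moment both sets are intervals. The exchanges conflict, so $Y$ meets $X$ and is not contained in $X^\circ$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $1\le B\le\Delta$, and let $R$ be a nonempty set of schedules. Suppose each schedule in $R$ can be obtained from some schedule of mean displacement at most $\Delta$ by twists whose load at scale $B$ is at most $\Lambda$. Then*
$$\log|R|\le n\log\Delta+C(n+\Lambda).$$

**Proof.** For each $\pi\in R$, fix such a starting schedule $\sigma$ and twist sequence. Then draw the initial marks. We describe $\pi$ to a decoder who knows $n$, $B$, $\Delta$, and the initial marks.

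A positive integer $a$ can be written in a self-delimiting code with $O(\log 2a)$ bits. A list is written with one extra bit per item and one closing bit. The description has four kinds of data.

*1. The initial state.* For job $j$, let $z_j$ be the name of its block in $\sigma$ minus the name of the block containing position $j$. Then $|z_j|$ counts the marks between these two positions, so $\mathbb E\sum_j|z_j|\le n\Delta/B$.

Let $h=\lceil\log(\Delta/B)\rceil$. Write the sign of $z_j$, then $|z_j|\bmod 2^h$ in $h$ bits, and then $\lfloor|z_j|/2^h\rfloor$ in unary. This takes at most $h+2+|z_j|/2^h$ bits. The expected total is at most $n\log(\Delta/B)+4n$.

*2. The locations of exchanges.* For each place in the initial ordering, list the sizes of the initially ready exchanges whose intervals begin there. After each execution, list the exchanges that have just become ready. Exchanges enter the queue in the order listed.

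By (a) and (b), a newly ready exchange with name set $Y$ is located by three items: the size $|Y|$, an end of the exchange just executed, and the place of that end within $Y$. The decoder reads off the two end names of $Y$ and puts this pair in its queue. These data take at most $n$ bits, plus $O(\log\ell)$ bits for each visible twist of length $\ell$.

*3. The trades.* When a pair leaves the queue, take its two names in increasing order. For each name $u$, write $|A_u|$ and the index of $A_u$ among the subsets of $S_u$ of that size. The decoder performs the trade and reverses the names between the two ends. This takes
$$O(\log\ell)+\log\binom{|S_u|}{|A_u|}+\log\binom{|S_v|}{|A_v|}\tag{3}$$
bits. We absorb the $O(\log\ell)$ location bits of the exchange into (3).

*4. The final order.* When the queue is empty, the decoder knows the final state. Write the order of the jobs within each block. This takes $\sum_u\lceil\log(|S_u|!)\rceil$ bits, which is at most $n$ plus the sum, over all positions, of the logarithm of the size of the block containing that position. By Jensen's inequality the expectation is at most $n\log B+2n$.

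It remains to bound the expectation of (3), counted as zero for an invisible twist. By Lemma 2 we may evaluate it in the original order. There the twist has a fixed span $i,\dots,j$ of length $\ell$, and the marks are independent.

Suppose $\ell\ge B$. The two binomial terms are at most the sizes of the blocks containing positions $i$ and $j$. The expectation is therefore $O(B+\log\ell)$. This is $O(\psi_B(\ell))$, since here $\psi_B(\ell)=B\log(2\ell/B)$.

Suppose $\ell<B$. The twist is visible with probability at most $\ell/B$. Let $y$ be the number of jobs that precede position $i$ in its block. It depends only on links outside the span, so it is independent of visibility, and $\mathbb Ey\le B$. For the left end $u$,
$$\log\binom{|S_u|}{|A_u|}=\log\binom{y+|A_u|}{y}\le\log\binom{y+\ell}{\ell}\le\ell\log\bigl(e(1+y/\ell)\bigr).$$
The right end is symmetric. By Jensen's inequality the expectation of (3) is
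$$\frac{\ell}{B}\cdot O\bigl(\ell\log(2B/\ell)\bigr)=O(\psi_B(\ell)).$$

Thus every $\pi\in R$ has expected description length at most $n\log\Delta+O(n+\Lambda)$. For each fixed choice of marks, the decoder recovers $\pi$ and knows when to stop. The descriptions therefore form a prefix-free code for $R$, and their average length over $R$ is at least $\log|R|$. Taking the expectation over the marks completes the proof. ■

### 2.3 The Combined Neighborhood

A twist puts substantial load on only a few scales, so a cheap sequence must leave some scale lightly loaded. We prove this for general costs, which we need in Section 3.3.

Fix $0<\delta\le1$. Call $f:[1,\infty)\to(0,\infty)$ *regular* if $f(1)=1$, the ratio $f(\ell)/\ell^{\delta}$ is nondecreasing, and the ratio $f(\ell)/\ell^{2-\delta}$ is nonincreasing. A twist of length $\ell$ has *$f$-cost* $f(\ell)$. Constants in statements about $f$ may depend on $\delta$. Define
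$$F(t)=\sum_{k=0}^{t-1}\frac{f(2^k)}{2^k}.$$
For $f(\ell)=\ell$ we have $F(t)=t$.

**Lemma 3** *Let $f$ be regular, let $t\ge1$ be an integer, and let $\Delta\ge2^{t-1}$ and $x\ge0$. Let $R$ be the set of schedules obtainable from schedules of mean displacement at most $\Delta$ by twists of total $f$-cost at most $nx$. Then*
$$\log|R|\le n\log\Delta+O\bigl(n+nx/F(t)\bigr).$$

**Proof.** We may assume $\Delta<n$, since otherwise $|R|\le n!$ suffices. With $\rho$ as in (2), regularity gives $f(B)/B\le\rho^{1-\delta}f(\ell)/\ell$. Hence
$$\frac{f(B)}{B}\,\psi_B(\ell)\le f(\ell)\,\rho^{-\delta}\log2\rho.$$
As $B$ runs over the powers of 2, the values $\rho\ge1$ lie in two geometric progressions of ratio 2. The right side therefore sums to $O(f(\ell))$.

Consider a sequence of $f$-cost at most $nx$, and let $\Lambda_k$ be its load at scale $2^k$. Summing over its twists gives
$$\sum_{k=0}^{t-1}\frac{f(2^k)}{2^k}\Lambda_k=O(nx).$$
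So $\Lambda_k=O(nx/F(t))$ for some $k<t$. Partition $R$ according to this $k$ and apply Theorem 2 to each nonempty part. Taking the union adds at most $\log t=O(n)$ to the bound. ■

**Theorem 3** *For all $r\ge1$,*
$$\log|N^r|=\Theta\bigl(n\min\{\sqrt r,\log n\}\bigr).$$
*The same estimate holds if only twists are allowed.*

**Proof.** An insertion or a swap can be performed by twisting its span and then twisting back the jobs whose relative order should not change. Hence $r$ iterations can be performed by twists of total length at most $2nr$.

Apply Lemma 3 with $f(\ell)=\ell$, $x=2r$, $t=\lceil\sqrt r\,\rceil$, and $\Delta=2^{t-1}$. This gives $\log|N^r|=O(n\sqrt r)$. Also $|N^r|\le n!$.

For the lower bound, let $s=\min\{\lfloor\sqrt r\rfloor,\lfloor\log n\rfloor\}$. By Lemma 1, disjoint segments of $2^s$ jobs can all be ordered arbitrarily in $s^2\le r$ rounds. By (1) this gives at least $2^{ns/4}$ schedules. ■

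Up to the constant in the exponent, then, dynasearch reaches no more schedules than it would by working inside fixed segments of $2^{\sqrt r}$ jobs. Adding moves that cut their span into a bounded number of pieces and rearrange or reverse them does not change this. Each such move is a bounded number of twists within its span.

**Corollary 1** *There is a constant $c_0>0$ such that the following holds for $0<\gamma\le1$. Let $G$ be any set of at most $(n!)^{1-\gamma}$ schedules, such as the best schedules of a given instance. A uniformly random schedule is within $c_0\gamma^2\log^2n$ iterations of $G$ with probability at most $(n!)^{-\gamma/2}$.*

**Proof.** At most $|G||N^r|$ schedules are within $r$ iterations of $G$. For small $c_0$ and $r\le c_0\gamma^2\log^2n$, Theorem 3 gives $|N^r|\le n^{\gamma n/4}\le(n!)^{\gamma/2}$. ■

A round is the same as a pass through a nondeterministic pop stack (see [3]). Atkinson and Stitt [4] enumerate the permutations sortable by two such passes. We obtain the order of the logarithm of the growth rate for any number of passes.

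**Corollary 2** *Let $a_r(n)$ count the permutations of length $n$ sortable by $r\ge1$ nondeterministic pop-stack passes. Then $\lim_{n\to\infty}a_r(n)^{1/n}=2^{\Theta(\sqrt r)}$.*

**Proof.** Disjoint segments can be treated in parallel, so $a_r(m+n)\ge a_r(m)a_r(n)$ and the limit exists. Theorem 3 bounds it on both sides. ■

## 3 Extensions

We give three further applications of Theorem 2. The first restricts the lengths of moves, the second measures progress by the objective function, and the third charges twists by their length.

### 3.1 Restricted Neighborhoods

Ergun and Orlin [8] search the swaps of length at most $K$ in $O(nK)$ time. Let $N_K^r$ be the set of schedules reachable in $r$ iterations when all three kinds of move are limited to length $K$.

**Theorem 4** *For $2\le K\le n$ and $r\ge1$,*
$$\log|N_K^r|=\Theta\bigl(n\min\{\sqrt r,\ \log(rK),\ \log n\}\bigr).$$

**Proof.** Each job moves fewer than $rK$ positions, so $|N_K^r|\le(2rK)^n$. Together with Theorem 3, this gives the upper bound.

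Lemma 1, applied to segments of at most $K$ jobs, gives the lower bound $\Omega(n\min\{\sqrt r,\log K\})$. Theorem 1 gives $\Omega(n\min\{\log2r,\log n\})$. The larger of the two has the required order, because $\max\{\log K,\log2r\}\ge\frac12\log(rK)$. ■

Long moves cannot make up for the absence of moves of intermediate length.

**Corollary 3** *Let $1\le B\le\sqrt n$ and $g\ge2$, and forbid all moves with length strictly between $B/g$ and $Bg$. For sufficiently large $n$, reaching half of all schedules requires $\Omega(g\log n/\log g)$ iterations.*

**Proof.** The function $\psi_B$ is nondecreasing. A permitted move of length $\ell$, written as at most two twists, thus has load at most $2\psi_B(\ell)\le2\ell\log(2g)/g$. If $r$ iterations reach half of all schedules, Theorem 2 with $\Delta=B$ gives
$$\log(n!/2)\le\tfrac12n\log n+O\bigl(n+nr\log(2g)/g\bigr),$$
and the claim follows. ■

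### 3.2 Approaching the Optimal Tardiness

Let $P=\sum_jp_j$ and $W=\sum_jw_j$. The total weighted tardiness of any schedule exceeds the optimum by at most $WP$. Call a schedule *$\varepsilon$-accurate* if the excess is at most $\varepsilon WP$.

**Theorem 5** *There are constants $c_1,\varepsilon_0>0$ such that the following hold whenever $1/n\le\varepsilon\le\varepsilon_0$.*

*(i) In every instance, every schedule is within $\lceil\log n\rceil\lceil\log(1/\varepsilon)\rceil$ iterations of an $\varepsilon$-accurate schedule.*

*(ii) In the instance with $p_j=1$, $d_j=0$, and $w_j=n+1-j$, at most a fraction $\varepsilon^{n/4}$ of the schedules are within $c_1\log n\log(1/\varepsilon)$ iterations of an $\varepsilon$-accurate schedule.*

**Proof.** (i) Let $C_j^*$ be the completion times in an optimal schedule, and let $q=2^{\lceil\log(1/\varepsilon)\rceil}$. Give job $j$ the label $\lceil qC_j^*/P\rceil-1$ and sort by label using Lemma 1.

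The jobs with labels at most $a$ form a prefix of the optimal schedule that ends by time $(a+1)P/q$. After sorting, each job $j$ therefore completes by time $C_j^*+P/q$. The excess cost is at most $WP/q\le\varepsilon WP$.

(ii) Here $\pi^*$ is optimal, and the excess cost of $\pi$ is
$$\sum_i i\,(i-\pi(i))=\tfrac12\sum_i(\pi(i)-i)^2.$$
Since $WP\le n^3$, the Cauchy–Schwarz inequality shows that an $\varepsilon$-accurate schedule has mean displacement at most $\Delta=n\sqrt{2\varepsilon}$.

Apply Lemma 3 with $f(\ell)=\ell$, $x=2r$, and $t=\lfloor\log\Delta\rfloor+1\ge\frac12\log n$. Since $n!\ge(n/e)^n$, the fraction $\phi$ of schedules within $r$ iterations of an $\varepsilon$-accurate one satisfies
$$\frac{\log\phi}{n}\le-\frac12\log\frac1\varepsilon+O\Bigl(1+\frac r{\log n}\Bigr).$$
If $\varepsilon_0$ and $c_1$ are small enough and $r\le c_1\log n\log(1/\varepsilon)$, the right side is at most $-\frac14\log(1/\varepsilon)$. ■

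### 3.3 Length-Weighted Twists

Finally, we apply twists one at a time and bound only their total $f$-cost. This is the model of [14, 5].

For regular $f$ we have $f(\ell)\le f(2\ell)\le4f(\ell)$. By Lemma 1, any order of at most $2^t$ jobs can therefore be reached at cost at most
$$t\sum_{k=1}^t2^{t-k}f(2^k)\le2^{t+1}\,tF(t).\tag{4}$$
For $x\ge1$, let $t(x)$ be the largest integer $t\ge1$ with $tF(t)\le x$.

**Theorem 6** *Let $f$ be regular.*

*(i) For $x\ge1$, the number of schedules reachable from $\pi^*$ at $f$-cost at most $nx$ is $2^{\Theta(n\min\{t(x),\log n\})}$.*

*(ii) Suppose also that $f(\ell)/\ell$ is nonincreasing, and let $L=\lceil\log n\rceil$. The worst-case $f$-cost of sorting a permutation of length $n$ is $\Theta(nLF(L))$. For sufficiently large $n$, the lower bound holds for all but $n^{2n/3}$ permutations.*

**Proof.** (i) Apply Lemma 3 with $t=t(x)+1$ and $\Delta=2^{t-1}$. Since $x/F(t)<t$, the logarithm of the count is $O(n\,t(x))$. It is also at most $n\log n$.

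For the lower bound, first suppose $t(x)\ge2$, and let $s=\min\{\lfloor t(x)/2\rfloor,\lfloor\log n\rfloor\}$. By (4), ordering disjoint segments of $2^s$ jobs costs at most $2nsF(s)\le nx$. By (1) this gives at least $2^{ns/4}$ schedules. If $t(x)=1$, use all subsets of $\lfloor n/4\rfloor$ disjoint adjacent swaps, each of which costs $f(2)\le4$.

(ii) The upper bound is (4) with $t=L$. For the lower bound, let $t=\lceil L/2\rceil$ and $\Delta=2^{t-1}\le\sqrt n$. The terms of $F$ are nonincreasing, so $F(t)\ge F(L)/2$.

By Lemma 3, the logarithm of the number of permutations with cost at most $\eta\,nLF(L)$ is at most
$$\tfrac12n\log n+O(n+\eta\,nL).$$
For a small constant $\eta>0$ and large $n$, this is at most $\frac23n\log n$, which is less than $\log n!$. ■

The following table lists special cases, with $\alpha$ fixed.

| Cost $f(\ell)$ | $F(t)$ | Worst-case sorting cost |
|---|---|---|
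| $\ell^\alpha$, $0<\alpha<1$ | $\Theta(1)$ | $\Theta(n\log n)$ |
| $\ell/(1+\frac12\ln\ell)$ | $\Theta(\log 2t)$ | $\Theta(n\log n\log\log n)$ |
| $\ell$ | $t$ | $\Theta(n\log^2n)$ |

The first row shows that the upper bound of Bender et al. [5] is optimal in that range. The last row is Kozma's theorem [12].
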